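\documentclass[11pt]{article}
\title{Quenched Limit Theorems in the Corner Growth Setting:\\ Exact Conditions and Arbitrary Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bcite}[1]{\textbf{\cite{#1}}}

\begin{document}
\maketitle

\begin{abstract}
We study the sum of independent weights along a random up-right path, conditioned on the weights, for the three path ensembles of Gromoll, Meckes, and Petrov. For weights with mean $0$ and variance $1$, we give necessary and sufficient conditions for the central limit theorem, both in probability and almost surely. For i.i.d.\ weights with any nondegenerate law, we show that the expected Kolmogorov distance between the conditional and unconditional laws has exact order $N^{-1/4}$, where $N$ is the width of the grid. Stable limit theorems in probability follow in every domain of attraction. Almost surely, the upper limit of this distance is $0$ if the variance is finite and $1$ otherwise. For unrestricted paths and i.i.d.\ weights in a domain of attraction, we find all almost sure weak limit points of the normalized conditional law.
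\end{abstract}

\section{Introduction and Statement of Results}

\quad This paper determines when a sum of random weights along a random lattice path obeys a quenched limit theorem, that is, a limit theorem in which the weights are held fixed. The weights form one infinite array $X=(X_a)_{a\in\mathbb{N}^2}$ of independent random variables. Fix $\xi>0$, and put $M=\lfloor\xi N\rfloor$ and $m=N+M-1$. An up-right path from $(1,1)$ to $(N,M)$ takes steps $(1,0)$ and $(0,1)$, and we identify it with its set of $m$ sites. Independently of $X$, we draw a path $\sigma$ uniformly from one of the three families considered by Gromoll, Meckes, and Petrov \bcite{GMP}:

\begin{enumerate}
\item All up-right paths from $(1,1)$ to $(N,M)$.

\item Those which visit prescribed sites $(\zeta_iN+O(1),\,\xi_iN+O(1))$, $1\le i\le r$, where $0<\zeta_1<\cdots<\zeta_r<1$ and $0<\xi_1<\cdots<\xi_r<\xi$ are fixed.

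\item With $M=N$, those which miss the square $\{u+1,\dots,u+v\}^2$, where $v=\beta N+O(1)$, $u=(1-\beta)N/2+O(1)$, and $\beta\in(0,1)$ is fixed.
\end{enumerate}

The $O(1)$ terms allow any rounding convention, and $N$ is always large enough for the family to be nonempty. We write $\PP_X$ and $\PP_\sigma$ for the two marginals and set
\[
H_\sigma=\sum_{a\in\sigma}X_a,\qquad p_a=p_a(N)=\PP_\sigma[a\in\sigma].
\]
The quenched law $\mu_X$ is the distribution of $H_\sigma$ under $\PP_\sigma$. It is a random measure depending on $N$. Statements about convergence of $H_\sigma$ refer to this law.

\begin{definition}
Random probability measures $\nu_N$ on $\R$ tend to $\nu$ \textbf{weakly in probability (WIP)} if $\int f\,d\nu_N\to\int f\,d\nu$ in probability for each bounded continuous $f$.\footnote{Convex $1$-Lipschitz test functions are used in \bcite{Grz}. In Theorem \ref{thm:clt} the two choices are equivalent, because $\E_X\E_\sigma H_\sigma^2/m=1$.}
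\end{definition}

Suppose first that the weights have mean $0$ and variance $1$, and that $\sup_a\E|X_a|^p<\infty$. In \bcite{GMP} it is shown that $H_\sigma/\sqrt m$ is asymptotically standard normal for almost every $X$ when $p>12$. Grzybowski (Theorem 1.2 of \bcite{Grz}) adds that WIP convergence holds when $p>8$. Our first result replaces both moment hypotheses with exact conditions.

\begin{theorem}\label{thm:clt}
In each of the three ensembles, let the weights be independent with mean $0$ and variance $1$. Then $H_\sigma/\sqrt m\xrightarrow{WIP}\mathcal N(0,1)$ if and only if
\begin{equation}\label{eq:L}
\lim_{N\to\infty}\frac1m\sum_ap_a\,\E\big[X_a^2\one_{|X_a|>\epsilon\sqrt m}\big]=0\quad\text{for every }\epsilon>0.
\end{equation}
Moreover, $H_\sigma/\sqrt m\xrightarrow{D}\mathcal N(0,1)$ holds $\PP_X$-almost surely if and only if \eqref{eq:L} holds and
\begin{equation}\label{eq:B}
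\sum_N\ \sum_{a:\,p_a(N)>\epsilon}\PP\big[|X_a|>\epsilon\sqrt m\big]<\infty\quad\text{for every }\epsilon>0.
\end{equation}
Both conditions hold if there is a square-integrable $Y$ with $\PP[|X_a|>t]\le\PP[|Y|>t]$ for all $a$ and $t$.
\end{theorem}

The last assertion covers identically distributed weights, as well as weights with bounded moments of some order $p>2$. Condition \eqref{eq:L} is a Lindeberg condition averaged over the path. Condition \eqref{eq:B} concerns only the bottlenecks of the ensemble: for fixed $\epsilon$, the inner sum has a bounded number of terms.

The remaining results concern i.i.d.\ weights with a common law $\mu$, and they assume no moments. We write $W,W',W_1,W_2,\dots$ for independent variables with law $\mu$, and $S_n=W_1+\cdots+W_n$. A law is nondegenerate if it is not a point mass. The unconditional law of $H_\sigma$ is $\mu^{*m}$, and we compare it with $\mu_X$ in the Kolmogorov distance:
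\[
\Delta_N=d_K(\mu_X,\mu^{*m})=\sup_{x\in\R}\big|\PP_\sigma[H_\sigma\le x]-\PP[S_m\le x]\big|.
\]

\begin{theorem}\label{thm:rate}
For each of the three ensembles there are constants $c,C>0$, depending only on the ensemble, with the following property. For i.i.d.\ weights with any law $\mu$,
\[
\E_X\Delta_N\le CN^{-1/4}.
\]
If $\mu$ is nondegenerate, then also $\E_X\Delta_N\ge cN^{-1/4}$ for all $N\ge N_0(\mu)$.
\end{theorem}

The order of the mean error is therefore the same for Gaussian weights, Cauchy weights, and weights that belong to no domain of attraction. The almost sure behavior does depend on the tails, and it is governed by a single site. Define
\[
Q_n(x)=\sup_{y\in\R}\PP\big[y<S_n\le y+|x|\big],\qquad
\Lambda_a=\mu^{*m}*\big((1-p_a)\delta_0+p_a\delta_{X_a}\big).
\]
Then $d_K(\Lambda_a,\mu^{*m})=p_aQ_m(X_a)$. Let $a_N$ be a site at which this quantity is largest.

\begin{theorem}\label{thm:site}
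In each of the three ensembles, let the weights be i.i.d.\ with nondegenerate law $\mu$. Then, $\PP_X$-almost surely, $d_K(\mu_X,\Lambda_{a_N})\to0$ and
\[
\limsup_{N\to\infty}\Delta_N=\begin{cases}0&\text{if }\E W^2<\infty,\\ 1&\text{if }\E W^2=\infty.\end{cases}
\]
\end{theorem}

These two theorems classify the quenched limit theorems for i.i.d.\ weights under deterministic normalization. Here Gaussian laws count as stable, with index $2$.

\begin{corollary}\label{cor:class}
In each of the three ensembles, let the weights be i.i.d.\ with nondegenerate law $\mu$, and let $\nu$ be a nondegenerate law. There are constants $b_N$ and $c_N>0$ for which $(H_\sigma-b_N)/c_N$ converges to $\nu$
\begin{enumerate}
\item weakly in probability if and only if $\nu$ is stable and $\mu$ is in its domain of attraction;
\item in distribution, $\PP_X$-almost surely, if and only if $\nu$ is Gaussian and $\mu$ has finite variance.
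\end{enumerate}
\end{corollary}

For comparison, Theorem 1.4 of \bcite{Grz} concerns exactly stable weights of index $\alpha>3/2$ which are damped by a factor $k^{-\tau}$, $\tau>2$, on the $k$th antidiagonal. That paper notes that its truncation lemma yields no convergence for weights attracted to a non-Gaussian stable law. Part 2 of the corollary resembles the theorem of Gin\'e and Zinn \bcite{GZ} that the bootstrap of the mean works almost surely only under finite variance. The resemblance does not extend to part 1, since for heavy tails the bootstrap has a random limit \bcite{Ath}. For quenched central limit theorems in the related setting of random walk in random scenery, see \bcite{GP}.

When almost sure convergence fails, we can say what happens in its place.

\begin{theorem}\label{thm:cluster}
In the first ensemble, let the weights be i.i.d., and suppose that $(S_n-b_n)/c_n$, with $c_n>0$, converges in distribution to a nondegenerate stable law $\nu$ of index $\alpha\in(0,2]$. Let $K$ consist of $0$, of $(0,\infty)$ if $\sum_n\PP[W>c_n]=\infty$, and of $(-\infty,0)$ if $\sum_n\PP[W<-c_n]=\infty$. Put
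\[
\pi_{i,j}=\binom{i+j}{i}\frac{\xi^j}{(1+\xi)^{i+j}},\qquad i,j\ge0.
\]
Then, $\PP_X$-almost surely, the probability measures that occur as subsequential weak limits of the quenched law of $(H_\sigma-b_m)/c_m$ are exactly
\[
(1-\pi_{i,j})\,\nu+\pi_{i,j}\,\nu*\delta_x,\qquad i,j\ge0,\quad x\in K.
\]
\end{theorem}

For example, $K=\{0\}$ when the variance is finite, and $K=\R$ for symmetric stable weights with $\alpha<2$.

The proofs in \bcite{GMP} and \bcite{Grz} truncate the weights and apply Talagrand's inequality. We separate the sites according to the size of $p_a$. Rarely visited sites are handled by an inequality of Finner \bcite{Fin}, which needs no moments. The other sites are handled by a martingale in Theorem \ref{thm:rate}. In the almost sure results, we show that eventually at most one of them matters.

\section{Concentration and Convergence}

\subsection{General Concentration}

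\quad In this subsection $\Sigma$ is any finite set carrying independent weights, and $\sigma$ is a random $m$-element subset of $\Sigma$, independent of the weights. We keep the notation $H_\sigma$, $p_a$, $\mu_X$, and write $X_A=(X_a)_{a\in A}$ and $H_A=\sum_{a\in A}X_a$. Norms $\|\cdot\|_r$ are taken with respect to $\PP_X$, and $C,c>0$ are absolute constants that may change from line to line.

We start from Finner's generalization of H\"older's inequality \bcite{Fin}.

\begin{theorem}\label{thm:finner}
Let $A_1,\dots,A_r\subset\Sigma$ and $w_1,\dots,w_r>0$ satisfy $\sum_{j:\,a\in A_j}w_j\le1$ for all $a\in\Sigma$. If $h_j$ is a bounded nonnegative measurable function of $X_{A_j}$ for each $j$, then
\[
\E\prod_jh_j^{w_j}\le\prod_j(\E h_j)^{w_j}.
\]
\end{theorem}

The next lemma is a conditional form of the known tail bounds for read-$k$ families and fractional matchings; see \bcite{GLSS} and \bcite{PRW}. We include the short proof.

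\begin{lemma}\label{lem:tail}
Let $B\subset\Sigma$ and $q>0$, and suppose $p_a\le q$ for all $a\notin B$. For measurable $g:\R\to[0,1]$, put $Y=\int g\,d\mu_X$ and $Y_B=\E_X[Y\mid X_B]$. Then for $t>0$,
\begin{equation}\label{eq:tail}
\PP_X\big[|Y-Y_B|\ge t\mid X_B\big]\le2\exp\bigg(-\frac{t^2}{2q(Y_B+t)}\bigg),
\end{equation}
and
\begin{equation}\label{eq:third}
\E_X\big[|Y-Y_B|^3\mid X_B\big]\le C\big((qY_B)^{3/2}+q^3\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $X_B$ and $\lambda\in\R$. For each possible value $s$ of $\sigma$, take $A_s=s\setminus B$, $w_s=\PP_\sigma[\sigma=s]/q$, and $h_s=e^{\lambda qg(H_s)}$. By convexity, $h_s\le1+(e^{\lambda q}-1)g(H_s)$. Theorem \ref{thm:finner} and $1+z\le e^z$ give
\[
\E_X\big[e^{\lambda Y}\mid X_B\big]\le\exp\big(Y_B(e^{\lambda q}-1)/q\big).
\]
The right side is the moment generating function of $q$ times a Poisson variable with mean $Y_B/q$. The usual Chernoff bounds for that variable give \eqref{eq:tail}, and integration against $3t^2\,dt$ gives \eqref{eq:third}.
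\end{proof}

For a lattice path some $p_a$ equal $1$, so we also need to control $Y_B$. We use the martingale form of Rosenthal's inequality, due to Burkholder \bcite{Bur}.

\begin{theorem}\label{thm:burk}
If $(d_i)$ is a finite martingale difference sequence for the filtration $(\mathcal F_i)$, then
\[
\Big\|\sum_id_i\Big\|_3\le C\Big\|\sum_i\E[d_i^2\mid\mathcal F_{i-1}]\Big\|_{3/2}^{1/2}+C\Big(\sum_i\E|d_i|^3\Big)^{1/3}.
\]
\end{theorem}

Call $\sigma$ \textbf{layered} if $\Sigma$ is partitioned into sets $\ell_1,\dots,\ell_m$ and $\sigma$ always has exactly one element in each. In that case put
\[
q_k=\max_{a\in\ell_k}p_a,\qquad\bar q=\frac1m\sum_{k=1}^mq_k,\qquad\kappa=\frac1m\sum_{k=1}^mq_k^2.
\]
For i.i.d.\ weights, $\int g\,d\mu_X$ is a weighted incomplete $U$-statistic of order $m$; see \bcite{Blom} for variance formulas and \bcite{Mau} for exponential bounds. We need a third moment estimate that improves as the mean of the statistic decreases.

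\begin{lemma}\label{lem:moment}
Suppose that the weights are i.i.d.\ and $\sigma$ is layered. For measurable $g:\R\to[0,1]$ with $\bar g=\int g\,d\mu^{*m}$,
\[
\Big\|\int g\,d\mu_X-\bar g\Big\|_3\le C\big(\sqrt{\bar q\bar g}+\bar q+(\kappa\bar g)^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Relabel the layers so that $q_1\ge\cdots\ge q_m$, and let $h=\lfloor m/2\rfloor$. Write $Y=\int g\,d\mu_X$ and $G_k(y)=\E g(y+S_{m-k})$, and let $H_{\sigma,k}$ be the sum of the weights of $\sigma$ in the first $k$ layers. The conditional expectation of $Y$ given these layers is
\[
Y_k=\E_\sigma G_k(H_{\sigma,k}).
\]
Reveal the weights in $\ell_1,\dots,\ell_h$ one at a time, finishing each layer before starting the next. At a site $a\in\ell_k$, the Doob martingale of $Y$ has increment
\[
d_a=\E_\sigma\Big[\one_{a\in\sigma}\big(G_k(H_{\sigma,k-1}+X_a)-G_{k-1}(H_{\sigma,k-1})\big)\Big].
\]
In particular $|d_a|\le q_k$.

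We bound the conditional variances by Hoeffding's projection argument \bcite{Hoe}. The variables $G_k(y+W_i)-G_{k-1}(y)$, $1\le i\le m-k+1$, are the projections of $g(y+S_{m-k+1})$ onto the mutually orthogonal spaces of centered functions of $W_i$. By Bessel's inequality and $g^2\le g$,
\[
\Var G_k(y+W)\le\frac{G_{k-1}(y)}{m-k+1}\le\frac2mG_{k-1}(y)\qquad(k\le h,\ y\in\R).
\]
Let $\mathcal F_{a-}$ be generated by the weights revealed before $a$. The Cauchy--Schwarz inequality for $\E_\sigma$ now gives
\[
\sum_{a\in\ell_k}\E_X[d_a^2\mid\mathcal F_{a-}]\le\sum_{a\in\ell_k}\frac{2p_a}m\E_\sigma\big[\one_{a\in\sigma}G_{k-1}(H_{\sigma,k-1})\big]\le\frac{2q_k}mY_{k-1}.
\]
Since $\E_XY_{k-1}=\bar g$, it follows that $\sum_a\E_X|d_a|^3\le2\kappa\bar g$, the sum being over the first $h$ layers. Put $x=\|Y_h-\bar g\|_3$. Jensen's inequality gives $\|Y_k\|_{3/2}\le\bar g+x$ for $k\le h$. So Theorem \ref{thm:burk} and Minkowski's inequality yield
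\[
x\le C\sqrt{\bar q(\bar g+x)}+C(\kappa\bar g)^{1/3}.
\]
Using $C\sqrt{\bar qx}\le x/2+C^2\bar q/2$, we conclude that $x$ satisfies the bound in the lemma.

For $k>h$ we have $q_k\le m\bar q/(h+1)\le2\bar q$. Thus \eqref{eq:third} applies with $B=\ell_1\cup\cdots\cup\ell_h$ and $q=2\bar q$, and
\[
\|Y-Y_h\|_3\le C\big(\sqrt{\bar q(\bar g+x)}+\bar q\big)\le C\big(\sqrt{\bar q\bar g}+\bar q+x\big).
\]
Adding the two estimates finishes the proof.
\end{proof}

Dyadic chaining turns this into a bound on $\Delta=d_K(\mu_X,\mu^{*m})$.

\begin{lemma}\label{lem:upper}
If the weights are i.i.d.\ and $\sigma$ is layered, then
\[
\|\Delta\|_3\le C\big(\sqrt{\bar q}+\kappa^{1/3}\log(2/\bar q)\big).
\]
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $S_m$. To allow for atoms, let $U$ be uniform on $[0,1]$ and set
\[
g_u(y)=\PP\big[(1-U)F(y-)+UF(y)\le u\big],\qquad0\le u\le1.
\]
These functions increase with $u$, and $\int g_u\,d\mu^{*m}=u$ by the randomized probability integral transform. We have $g_{F(x)}\ge\one_{(-\infty,x]}$, and both sides have integral $F(x)$, so they agree $\mu^{*m}$-almost everywhere. Put $Z(u)=\int g_u\,d\mu_X-u$. Since $\E_X\mu_X=\mu^{*m}$, and since rational $x$ suffice in the definition of $\Delta$, almost surely $\Delta\le\sup_u|Z(u)|$ and $Z(0)=Z(1)=0$.

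Let $J\ge0$ be the least integer with $2^{-J}\le\sqrt{\bar q}$. The function $Z(u)+u$ is nondecreasing. Also, each interval $(0,i2^{-J}]$ with $i<2^J$ is a disjoint union of dyadic intervals, at most one of each length $2^{-1},\dots,2^{-J}$. Hence
\[
\sup_u|Z(u)|\le2^{-J}+\sum_{j=1}^J\max_{1\le i\le2^j}\big|Z(i2^{-j})-Z((i-1)2^{-j})\big|.
\]
Apply Lemma \ref{lem:moment} to $g_{i2^{-j}}-g_{(i-1)2^{-j}}$, and bound the cube of each maximum by the sum of the cubes. This gives
\begin{align*}
\|\Delta\|_3&\le\sqrt{\bar q}+C\sum_{j=1}^J2^{j/3}\big(2^{-j/2}\sqrt{\bar q}+\bar q+2^{-j/3}\kappa^{1/3}\big)\\
&\le C\big(\sqrt{\bar q}+\bar q^{\,5/6}+J\kappa^{1/3}\big).
\end{align*}
Finally, $\bar q\le1$ and $J\le C\log(2/\bar q)$.
\end{proof}

The lower bound is in terms of the quantity $L=(\sum_ap_a^2)^{1/2}$ used in \bcite{GMP} and \bcite{Grz}.

\begin{lemma}\label{lem:lower}
If the weights are i.i.d.\ with nondegenerate law $\mu$, then $\|\Delta\|_2\ge cL/\sqrt m$ whenever $m\ge m_0(\mu)$.
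\end{lemma}

\begin{proof}
Translating or dilating the weights does not change $\Delta$, so assume that $0$ is a median of $\mu$. Let $\phi_t(x)=\max(-t,\min(x,t))$. The function $t^{-2}\Var\phi_t(W)$ is continuous on $(0,\infty)$, is positive somewhere, and tends to $0$ at infinity. For large $m$ it therefore takes the value $1/m$. After a dilation we may assume that $\phi=\phi_1$ satisfies $\Var\phi(W)=1/m$. Then
\[
\frac1m=\frac12\E\big(\phi(W)-\phi(W')\big)^2\ge\PP[W>1]\,\PP[W'\le0]\ge\frac12\PP[W>1].
\]
The left tail is bounded in the same way, so $\PP[|W|>1]\le4/m$.

For $m\ge8$, the variables $W_1,\dots,W_{m-1}$ all lie in $[-1,1]$ with probability at least $(1-4/m)^m\ge2^{-8}$. Put $b=(m-1)\E\phi(W)$. By Chebyshev's inequality, $|\sum_{i<m}\phi(W_i)-b|>32$ with probability at most $2^{-10}$. Thus
\[
\PP\big[|S_{m-1}-b|\le32\big]\ge2^{-9}.
\]
Let $\psi(y)=\phi_{33}(y-b)$. If $|s-b|\le32$ and $x>x'$, then $\psi(s+x)-\psi(s+x')\ge\phi(x)-\phi(x')$. As $\psi$ and $\phi$ are nondecreasing,
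\begin{align*}
\Gamma&:=\Cov\big(\psi(S_{m-1}+W),\phi(W)\big)\\
&=\frac12\E\Big[\big(\psi(S_{m-1}+W)-\psi(S_{m-1}+W')\big)\big(\phi(W)-\phi(W')\big)\Big]\ge\frac{2^{-9}}m.
\end{align*}
The variable $T=\sum_ap_a\phi(X_a)$ has variance $L^2/m$, and $\Cov(\int\psi\,d\mu_X,T)=L^2\Gamma$. By the Cauchy--Schwarz inequality, $\int\psi\,d\mu_X$ has standard deviation at least $2^{-9}L/\sqrt m$. Integration by parts shows that it differs from its mean $\int\psi\,d\mu^{*m}$ by at most $66\Delta$.
\end{proof}

\subsection{Convergence Conditions}

\quad We now let $\Sigma$, $m$, and the law of $\sigma$ depend on $N$, and assume that
\begin{equation}\label{eq:sparse}
cN\le m\le CN,\qquad\#\{a:p_a>\epsilon\}\le C\epsilon^{-3}\quad\text{for all }\epsilon>0.
\end{equation}
In this subsection constants may depend on those in \eqref{eq:sparse} and on $\mu$. We fix
\[
\delta=\frac1{24},\qquad B=\{a:p_a>N^{-\delta}\},\qquad\text{so that}\quad|B|\le CN^{3\delta}.
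\]
The following observation will be used twice. Suppose that, for each $N$, the sites of $B$ are declared \textbf{exceptional} independently, each with probability at most $CN^{8\delta-1}$. Then
\begin{equation}\label{eq:two}
\PP_X[\text{at least two sites are exceptional}]\le CN^{22\delta-2}=CN^{-13/12}.
\end{equation}
By the Borel--Cantelli lemma, almost surely there is at most one exceptional site for all large $N$.

We first treat i.i.d.\ weights. Note that $Q_n(x)=d_K(\mu^{*n}*\delta_x,\mu^{*n})$. Convolution does not increase $d_K$, so $Q_n(x)$ is nonincreasing in $n$. By convexity, $d_K(\mu^{*(n+1)},\mu^{*n})\le\E Q_n(W)$. We also recall the Kolmogorov--Rogozin inequality \bcite{Ess}: for $\lambda>0$ and an absolute constant $C$,
\begin{equation}\label{eq:KR}
\sup_y\PP[y\le S_n\le y+\lambda]\le\frac{C}{\sqrt{n\,\big(1-\sup_y\mu([y,y+\lambda])\big)}}.
\end{equation}

\begin{lemma}\label{lem:Q}
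If $\mu$ is nondegenerate, then $\PP[Q_n(W)>\epsilon]\le C/(n\epsilon^2)$ for all $n\ge1$ and $\epsilon>0$. Consequently $\E Q_n(W)\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Let $\tau(x)=\PP[|W|\ge|x|]$, and choose $\lambda_0>0$ with $\mu([-\lambda_0,\lambda_0])\ge1/2$. We claim that
\[
Q_n(x)\le C\big(n\tau(x)\big)^{-1/2}.
\]
If $|x|\ge4\lambda_0$, an interval of length $|x|/4$ either misses $[-\lambda_0,\lambda_0]$ or lies in $[-|x|/2,|x|/2]$. In both cases its complement has $\mu$-measure at least $\tau(x)$. The claim then follows from \eqref{eq:KR} by covering with four such intervals. If $|x|<4\lambda_0$, use \eqref{eq:KR} with a fixed $\lambda$ for which $\sup_y\mu([y,y+\lambda])<1$, and cover with a bounded number of intervals.

Since $\PP[\tau(W)\le u]\le u$ for all $u\ge0$, the claim gives the tail bound. Integrating it over $\epsilon$ gives the bound on the mean.
\end{proof}

\begin{lemma}\label{lem:site}
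Assume \eqref{eq:sparse}, and let the weights be i.i.d.\ and nondegenerate. Then almost surely $d_K(\mu_X,\Lambda_{a_N})\to0$, and for all large $N$ at most one site satisfies $p_aQ_m(X_a)>N^{-\delta}$.
\end{lemma}

\begin{proof}
Let $n=m-|B|$, which is at least $m/2$ for large $N$. Declare $a\in B$ exceptional if $Q_n(X_a)>N^{-4\delta}$. By Lemma \ref{lem:Q} and \eqref{eq:two}, there is eventually at most one such site. Every other site, whether in $B$ or not, has $p_aQ_m(X_a)\le N^{-\delta}$. This proves the second assertion.

Next consider
\[
\mu_B=\E_X[\mu_X\mid X_B]=\E_\sigma\big[\delta_{H_{\sigma\cap B}}*\mu^{*(m-|\sigma\cap B|)}\big].
\]
Fix an integer $r\ge2$, and take the open and closed left half-lines ending at the $j/r$-quantiles of $\mu_B$, $1\le j<r$. These depend only on $X_B$. If $\mu_X$ and $\mu_B$ differ by at most $1/r$ on each of them, then $d_K(\mu_X,\mu_B)\le2/r$. So \eqref{eq:tail} gives
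\[
\PP_X\big[d_K(\mu_X,\mu_B)>2/r\big]\le4r\exp\big(-N^\delta/(4r^2)\big).
\]
This is summable in $N$, and hence $d_K(\mu_X,\mu_B)\to0$ almost surely.

Let $\Lambda=\Lambda_a$ if $a$ is the only exceptional site, and $\Lambda=\mu^{*m}$ if there is none. In the formula for $\mu_B$, delete the nonexceptional weights from $H_{\sigma\cap B}$ one at a time, and then raise the convolution power to $m$ one factor at a time. The result is $\Lambda$. All convolution powers involved are at least $n$, so
\[
d_K(\mu_B,\Lambda)\le|B|\big(N^{-4\delta}+\E Q_n(W)\big)\le CN^{-\delta}.
\]
If $p_{a_N}Q_m(X_{a_N})>N^{-\delta}$, then $a_N$ is exceptional and $\Lambda=\Lambda_{a_N}$. Otherwise both $\Lambda$ and $\Lambda_{a_N}$ are within $N^{-\delta}$ of $\mu^{*m}$.
\end{proof}

We turn to weights with mean $0$ and variance $1$ that need not be identically distributed. Put $\varphi_a(t)=\E e^{\imath tX_a/\sqrt m}$. The unconditional law of $H_\sigma$ is now a mixture over $\sigma$, so we need a version of the Lindeberg--Feller theorem for mixtures.

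\begin{lemma}\label{lem:LF}
Let the weights be independent with mean $0$ and variance $1$. If \eqref{eq:L} holds, then
\[
\E_\sigma\Big|\prod_{a\in\sigma}\varphi_a(t)-e^{-t^2/2}\Big|\to0\quad\text{for every }t.
\]
Conversely, if $\E_\sigma\prod_{a\in\sigma}\varphi_a(t)\to e^{-t^2/2}$ for every $t$, then \eqref{eq:L} holds.
\end{lemma}

\begin{proof}
Define a probability measure by $\omega_\sigma(dx)=\sum_{a\in\sigma}x^2\,\PP[X_a/\sqrt m\in dx]$. Fix $t\ne0$ and put $D_\sigma=\int\min(t^2x^2,1)\,d\omega_\sigma$. Condition \eqref{eq:L} says that $\E_\sigma\omega_\sigma\to\delta_0$ weakly, which is equivalent to $\E_\sigma D_\sigma\to0$. Define real numbers $R_\sigma,I_\sigma$ by
\[
\sum_{a\in\sigma}(\varphi_a(t)-1)=\int\frac{e^{\imath tx}-1-\imath tx}{x^2}\,d\omega_\sigma=-\frac{t^2}2+R_\sigma+\imath I_\sigma.
\]
We have $|\varphi_a(t)-1|\le t^2/(2m)$, and $|e^z-1-z|\le|z|^2/2$ when $\operatorname{Re}z\le0$. Comparing factor by factor,
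\begin{equation}\label{eq:accomp}
\Big|\prod_{a\in\sigma}\varphi_a(t)-e^{-t^2/2+R_\sigma+\imath I_\sigma}\Big|\le\frac{t^4}{8m}.
\end{equation}
The function $(\cos u-1+u^2/2)/u^2$ lies between two positive multiples of $\min(u^2,1)$, and $|\sin u-u|/u^2\le C\min(|u|,1)$. With Jensen's inequality, these facts give
\[
ct^2D_\sigma\le R_\sigma\le Ct^2D_\sigma,\qquad I_\sigma^2\le Ct^4D_\sigma,
\]
with absolute constants. The first assertion follows from these bounds and \eqref{eq:accomp}.

For the converse, choose $t>0$ so small that the same bounds force $R_\sigma\le1$ and $I_\sigma^2\le R_\sigma/2$. Then
\[
e^{R_\sigma}\cos I_\sigma\ge(1+R_\sigma)(1-R_\sigma/4)\ge1+R_\sigma/2.
\]
By hypothesis and \eqref{eq:accomp}, the $\PP_\sigma$-mean of the left side tends to $1$. Hence $\E_\sigma R_\sigma\to0$, and so $\E_\sigma D_\sigma\to0$.
\end{proof}

\begin{lemma}\label{lem:clt}
Assume \eqref{eq:sparse} and \eqref{eq:L}, and let the weights be independent with mean $0$ and variance $1$. Put
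\[
U_N=\max_ap_a\min\big(|X_a|/\sqrt m,1\big).
\]
Then $U_N\to0$ in probability. Moreover, for almost every $X$ the following holds along every subsequence: $H_\sigma/\sqrt m\xrightarrow{D}\mathcal N(0,1)$ if and only if $U_N\to0$.
\end{lemma}

\begin{proof}
This time declare $a\in B$ exceptional if $|X_a|>N^{-4\delta}\sqrt m$. By Chebyshev's inequality, \eqref{eq:two} applies. An exceptional site exists with probability at most $CN^{11\delta-1}$, and otherwise $U_N\le N^{-\delta}$. So $U_N\to0$ in probability.

Set $(\pi_N,x_N)=(p_a,X_a/\sqrt m)$ if $a$ is the only exceptional site, and $(\pi_N,x_N)=(0,0)$ in all other cases. Almost surely,
\begin{equation}\label{eq:U}
U_N-\pi_N\min(|x_N|,1)\to0.
\end{equation}
Fix $t$ and let $\Phi_N(t)=\E_\sigma e^{\imath tH_\sigma/\sqrt m}$. Apply \eqref{eq:tail} to the real and imaginary parts, after mapping $[-1,1]$ affinely onto $[0,1]$. By the Borel--Cantelli lemma, almost surely
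\[
\Phi_N(t)-\E_\sigma\Big[e^{\imath tH_{\sigma\cap B}/\sqrt m}\prod_{a\in\sigma\setminus B}\varphi_a(t)\Big]\to0.
\]
Extending the product to all of $\sigma$ changes the expectation by at most $|B|t^2/(2m)$. Deleting the nonexceptional weights from $H_{\sigma\cap B}$ changes it by at most $|t||B|N^{-4\delta}$. Both errors tend to $0$, so Lemma \ref{lem:LF} gives, almost surely,
\begin{equation}\label{eq:chf}
\Phi_N(t)-e^{-t^2/2}\big(1-\pi_N+\pi_Ne^{\imath tx_N}\big)\to0.
\end{equation}
By Fubini's theorem, almost every $X$ satisfies \eqref{eq:U} and also satisfies \eqref{eq:chf} for Lebesgue-almost every $t$. Fix such an $X$ and a subsequence.

If $U_N\to0$, then $\Phi_N(t)\to e^{-t^2/2}$ for almost every $t$, which suffices in L\'evy's continuity theorem. Conversely, convergence to $\mathcal N(0,1)$ forces $\pi_N(1-\cos tx_N)\to0$ for almost every $t$. Since $\int_0^1(1-\cos tx)\,dt\ge c\min(x^2,1)$, dominated convergence gives $\pi_N\min(x_N^2,1)\to0$. Then $U_N\to0$ by \eqref{eq:U}.
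\end{proof}

\section{Proofs of Main Results}

\quad An up-right path is layered by the antidiagonals $\ell_k=\{(i,j):i+j-1=k\}$ of the rectangle. To apply Section 2, we need to estimate $q_k$. The bound $\sum_kq_k\le C\sqrt N$ appears in Section 3 of \bcite{GMP}. We follow the same hypergeometric approach to obtain a pointwise version. In this section constants depend only on the ensemble.

\begin{lemma}\label{lem:paths}
In each of the three ensembles there are indices $1=k_0<k_1<\cdots<k_s=m$, with $s$ fixed and $k_j=\gamma_jN+O(1)$, $\gamma_j>0$, for $j\ge1$, such that
\begin{equation}\label{eq:qk}
q_k\le C\big(1+\min_j|k-k_j|\big)^{-1/2}.
\end{equation}
In the first ensemble $s=1$. In all three, \eqref{eq:sparse} holds and
\[
L^2\ge c\sqrt N,\qquad\frac1N\le\bar q\le\frac C{\sqrt N},\qquad\kappa\le\frac{C\log(2N)}N.
\]
\end{lemma}

\begin{proof}
Consider a uniform path with $n$ steps, exactly $\theta n$ of them horizontal, where $\theta$ is bounded away from $0$ and $1$. Let $f_k$ be the binomial mass function with parameters $k$ and $\theta$. Stirling's formula gives $\max_if_k(i)\le C/\sqrt{k+1}$ and $f_n(\theta n)\ge c/\sqrt n$. The probability that exactly $i$ of the first $k$ steps are horizontal is therefore
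\begin{equation}\label{eq:hyper}
\frac{f_k(i)f_{n-k}(\theta n-i)}{f_n(\theta n)}\le\frac C{\sqrt{1+\min(k,n-k)}}.
\end{equation}
This hypergeometric distribution has variance at most $n/4$, so it puts mass at least $3/4$ on some $2\sqrt n+1$ or fewer integers. The squares of its probabilities thus sum to at least $c/\sqrt n$. Summing over $k$, the squared visiting probabilities of the path sum to at least $c\sqrt n$.

In the first two ensembles, $\sigma$ is a concatenation of a fixed number of such paths, each of length comparable to $N$. Taking the $k_j$ to be the layers of their endpoints proves \eqref{eq:qk} and the bound on $L$.

In the third ensemble take $s=2$ and $k_1=2u+v=N+O(1)$. The layer $\ell_{k_1}$ contains two opposite corners of the forbidden square. A path misses the square exactly when its site $(i,j)$ in this layer has $i\le u$ or $j\le u$. The two cases are exchanged by reflection in the diagonal. For $i\le u$, the number of paths through the site is
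\[
w_i=\binom{k_1-1}{i-1}\binom{2N-1-k_1}{N-i}.
\]
If $w_i=0$, then $w_{i-1}=0$. Otherwise, uniformly in $2\le i\le u$,
\[
\frac{w_{i-1}}{w_i}=\frac{(i-1)(N-1-k_1+i)}{(k_1-i+1)(N-i+1)}\le\Big(\frac{1-\beta}{1+\beta}\Big)^2+o(1).
\]
Hence the crossing site has $i=u$ with probability at least $c$, and has $\min(i,j)<u/2$ with probability at most $Ce^{-cN}$. Given the crossing site, the two halves of $\sigma$ are uniform paths in rectangles. When $\min(i,j)\ge u/2$, both satisfy \eqref{eq:hyper} with a uniform constant. Averaging over the crossing site gives \eqref{eq:qk}, and keeping only the event $i=u$ gives $L^2\ge c\sqrt N$.

The upper bounds on $\bar q$ and $\kappa$ follow by summing \eqref{eq:qk} and its square. Each layer has at most $N$ sites, so $\bar q\ge1/N$. Finally, at most $C\epsilon^{-2}$ layers contain a site with $p_a>\epsilon$, and each contains at most $1/\epsilon$ of them. This gives \eqref{eq:sparse}.
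\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Either mode of convergence implies that the unconditional characteristic functions converge to $e^{-t^2/2}$, and so implies \eqref{eq:L} by Lemma \ref{lem:LF}. Assume \eqref{eq:L} from now on. By Lemma \ref{lem:clt}, every subsequence has a further subsequence along which $U_N\to0$ almost surely, and along it the quenched central limit theorem holds almost surely. This proves WIP convergence.

By the same lemma, almost sure convergence is equivalent to $U_N\to0$ almost surely. This in turn says that, for every $\epsilon>0$, almost surely only finitely many of the events
\[
E_{N,a}=\{|X_a|>\epsilon\sqrt m\},\qquad\text{indexed by the pairs }(N,a)\text{ with }p_a(N)>\epsilon,
\]
occur. The first Borel--Cantelli lemma shows that \eqref{eq:B} is sufficient.

Suppose that the series \eqref{eq:B} diverges for some $\epsilon$. By \eqref{eq:qk}, in each of the above pairs the layer of $a$ is within $C\epsilon^{-2}$ of some $k_j(N)$. Only finitely many sites are this close to $k_0=1$. Each of them contributes a finite amount to the series, because $\E X_a^2<\infty$, so we may discard them. Since $k_j=\gamma_jN+O(1)$ for $j\ge1$, each remaining site belongs to at most $C_\epsilon$ pairs. The events $E_a=\bigcup_NE_{N,a}$ are independent, and
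\[
\sum_a\PP[E_a]\ge C_\epsilon^{-1}\sum_{(N,a)}\PP[E_{N,a}]=\infty.
\]
By the second Borel--Cantelli lemma, infinitely many of them occur almost surely. So \eqref{eq:B} is necessary.

Under the domination hypothesis, the average in \eqref{eq:L} is at most $\E[Y^2\one_{|Y|>\epsilon\sqrt m}]$, which tends to $0$. The series in \eqref{eq:B} is at most $C\epsilon^{-3}\sum_N\PP[Y^2>\epsilon^2m]$, which is finite.
\end{proof}

Condition \eqref{eq:B} does not follow from \eqref{eq:L}. Let the weight at $(n,\lfloor\xi n\rfloor)$ equal $\pm\sqrt n$ with probability $1/(2n)$ each and $0$ otherwise, and let all other weights be uniform signs. Each layer has at most one special site, so for large $N$ the average in \eqref{eq:L} is at most $\bar q$. But the endpoints alone contribute a harmonic series to \eqref{eq:B} when $\epsilon$ is small.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Lemmas \ref{lem:upper} and \ref{lem:paths} give
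\[
\|\Delta_N\|_3\le C\big(N^{-1/4}+N^{-1/3}(\log2N)^{4/3}\big)\le CN^{-1/4},
\]
which implies the upper bound. For nondegenerate $\mu$ and $N\ge N_0(\mu)$, Lemmas \ref{lem:lower} and \ref{lem:paths} give $\|\Delta_N\|_2\ge cN^{-1/4}$. By the Cauchy--Schwarz inequality,
\[
\E_X\Delta_N\ge\frac{(\E_X\Delta_N^2)^2}{\E_X\Delta_N^3}\ge cN^{-1/4}.\qedhere
\]
\end{proof}

We will use P\'olya's theorem several times: weak convergence to a law with a continuous distribution function implies convergence in $d_K$.

\begin{proof}[Proof of Theorem \ref{thm:site}]
The first assertion follows from Lemmas \ref{lem:site} and \ref{lem:paths}. It implies that, almost surely,
\begin{equation}\label{eq:max}
\Delta_N-\max_ap_aQ_m(X_a)\to0.
\end{equation}
If $\E W^2<\infty$, standardize the weights. Theorem \ref{thm:clt}, the classical central limit theorem, and P\'olya's theorem then give $\Delta_N\to0$ almost surely.

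Suppose $\E W^2=\infty$. For $r>0$ put $V(r)=\E\min(W^2,r^2)$ and $A(r)=r^2/V(r)$, and let $A(0)=0$. Both functions are nondecreasing, and $V(r)\to\infty$. With $b=m\E[W\one_{|W|\le r}]$, truncation and Chebyshev's inequality give
\begin{equation}\label{eq:Qlow}
1-Q_m(r)\le\PP\big[|S_m-b|\ge r/2\big]\le m\PP[|W|>r]+\frac{4mV(r)}{r^2}\le\frac{5m}{A(r)}.
\end{equation}
By monotonicity, $A(x)\ge\min(x^2,R^2)/V(R)$ for all $x,R>0$. Hence, for $R>r$,
\[
\E\big[A(|W|)\one_{|W|>r}\big]\ge\frac{V(R)-r^2}{V(R)}.
\]
Letting $R\to\infty$ shows that the left side is at least $1$ for every $r$. Therefore $\E A(|W|)=\infty$.

Since $m\le(1+\xi)N$, it follows that $\sum_N\PP[A(|W|)\ge5m/\epsilon]=\infty$ for each $\epsilon>0$. The endpoint weights $X_{(N,M)}$ are independent as $N$ varies. By the second Borel--Cantelli lemma and \eqref{eq:Qlow}, almost surely $Q_m(X_{(N,M)})\ge1-\epsilon$ for infinitely many $N$. As $p_{(N,M)}=1$, we conclude from \eqref{eq:max} that $\limsup\Delta_N=1$.
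\end{proof}

For the last two proofs we recall some classical facts from \bcite{Fel}. If $(S_n-b_n)/c_n$ has a nondegenerate limit, then the limit is stable of some index $\alpha\in(0,2]$, it has a density, and $c_n$ is regularly varying with index $1/\alpha$.

\begin{proof}[Proof of Corollary \ref{cor:class}]
The distance $d_K$ is unchanged by translations and dilations. By Theorem \ref{thm:rate}, WIP convergence is therefore equivalent to $(S_{m(N)}-b_N)/c_N\xrightarrow{D}\nu$. Suitable constants exist if $\mu$ is attracted to $\nu$. Conversely, if they exist, then $c_N\to\infty$ by \eqref{eq:KR}, so adding a bounded number of summands does not affect the limit. The increasing sequence $m(N)$ has bounded gaps, so the convergence extends to the full sequence $S_n$. This proves part 1.

If the convergence is almost sure, then part 1 and P\'olya's theorem give $\Delta_N\to0$ almost surely. By Theorem \ref{thm:site} the variance is finite, and then $\nu$ is Gaussian. The converse follows from Theorem \ref{thm:clt}.
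\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
Fix $i,j\ge0$, and for large $N$ let $z_N^{i,j}=X_{(N-i,M-j)}/c_m$. These variables are independent as $N$ varies. We first show that their set of finite limit points is almost surely $K$.

They tend to $0$ in probability, so $0$ is almost surely a limit point. Let $n(y)=\#\{n:c_n<y\}$. The sequence $c_n$ is regularly varying with index $1/\alpha$, and hence is asymptotic to an increasing sequence. So $n(y)$ is regularly varying with index $\alpha$. Since $m\sim(1+\xi)N$, we also have $\#\{N:c_m<y\}\sim n(y)/(1+\xi)$. For $0<u<w$ it follows that
\[
\#\{N:u<y/c_m\le w\}\sim\frac{u^{-\alpha}-w^{-\alpha}}{1+\xi}\,n(y)\qquad\text{as }y\to\infty.
\]
Both sides are bounded when $y$ is bounded above. Integrating with respect to $\mu(dy)$, we find that $\sum_N\PP[u<z_N^{i,j}\le w]$ diverges exactly when $\sum_n\PP[W>c_n]$ does. The negative half-line is handled in the same way. The two Borel--Cantelli lemmas, applied to intervals with rational endpoints, now identify the set of finite limit points as $K$.

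The last $i+j$ steps of $\sigma$ converge in distribution to independent steps that are horizontal with probability $1/(1+\xi)$. Thus $p_{(N-i,M-j)}\to\pi_{i,j}$.

Fix an $X$ for which the description of limit points holds for all $i,j$ and the conclusions of Lemma \ref{lem:site} hold. Write $\nu_N$ for the quenched law of $(H_\sigma-b_m)/c_m$, and put $\pi_N=p_{a_N}$ and $x_N=X_{a_N}/c_m$. By Lemma \ref{lem:site} and P\'olya's theorem,
\begin{equation}\label{eq:mix}
d_K\big(\nu_N,(1-\pi_N)\nu+\pi_N\,\nu*\delta_{x_N}\big)\to0.
\end{equation}

Suppose that $\nu_N$ converges to a probability measure along a subsequence. Refine it so that $\pi_N\to\pi\in[0,1]$ and $x_N\to x\in[-\infty,\infty]$. If $\pi=0$ or $x=0$, the limit is $\nu$, which is on our list. Otherwise $x$ is finite by tightness. By \eqref{eq:qk}, the site $a_N$ then stays within a bounded distance of $(1,1)$ or of $(N,M)$. It cannot equal a fixed site infinitely often, because $c_m\to\infty$ and $x\ne0$. After a further refinement, $a_N=(N-i,M-j)$ for fixed $i,j$. Hence $\pi=\pi_{i,j}$ and $x\in K$, and \eqref{eq:mix} shows that the limit has the stated form.

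Conversely, let $i,j\ge0$ and $x\in K\setminus\{0\}$, and choose a subsequence along which $z_N^{i,j}\to x$. For $a=(N-i,M-j)$, P\'olya's theorem gives
\[
p_aQ_m(X_a)\to\pi_{i,j}\sup_y\nu\big((y,y+|x|]\big)>0.
\]
By the second assertion of Lemma \ref{lem:site}, this site is eventually $a_N$. So \eqref{eq:mix} gives $\nu_N\to(1-\pi_{i,j})\nu+\pi_{i,j}\,\nu*\delta_x$ along the subsequence. The remaining case $x=0$ corresponds to $\nu$ itself. It is almost surely a limit point because, by Theorem \ref{thm:rate}, $\Delta_N\to0$ almost surely along a deterministic subsequence.
\end{proof}

\end{document}
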